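# A Short Convergence Proof for an FR-CD-Like Algorithm for Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deepho, Abubakar, Malik, Ibrahim and Kiri proved that the gradients generated by their hybrid three-term conjugate gradient method tend to zero under the Wolfe line search, provided the initial level set is bounded and the gradient is Lipschitz continuous. A simpler proof is given here. The search direction is written as a fixed polynomial map of three arguments, and one passage to the limit in the Wolfe conditions gives the result. No trust region constant, lower bound on the step size or Zoutendijk condition is used. The Lipschitz assumption also drops out: it suffices that the objective be continuously differentiable on $\mathbb{R}^n$ with a bounded initial level set.

**Keywords:** Unconstrained optimization, Three-term conjugate gradient method, Wolfe line search, Global convergence.

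**2000 Mathematics subject classification:** 65K10, 90C52, 90C26.

## 1. Introduction

This note concerns the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1.1}$$

where, throughout, $f:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable with gradient $\vartheta(x)=\nabla f(x)$. Conjugate gradient (CG) methods are a standard tool for (1.1) when $n$ is large, since they store only a few vectors; see the survey [6]. Starting from $x_0$, they generate

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\quad k=0,1,\dots, \tag{1.2}$$

with $d_0=-\vartheta_0$ and $d_k=-\vartheta_k+\beta_kd_{k-1}$, where $\vartheta_k:=\vartheta(x_k)$. The Fletcher-Reeves (FR) [5] and conjugate descent (CD) [4] methods take

$$\beta_k^{FR}=\frac{\|\vartheta_k\|^2}{\|\vartheta_{k-1}\|^2},\qquad \beta_k^{CD}=\frac{\|\vartheta_k\|^2}{-d_{k-1}^T\vartheta_{k-1}},$$

with $\|\cdot\|$ the Euclidean norm.

Li [9, 10] designed three-term directions that imitate the memoryless BFGS direction. Building on these, Deepho et al. [3] introduced a three-term hybrid of FR and CD, called TTFRCD. Their main result [3, Theorem 2.6] is that $\|\vartheta_k\|\to0$ under the Wolfe line search, if the initial level set is bounded and the gradient is Lipschitz continuous. Their proof, the only one we know of, has four steps:

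1. the sufficient descent estimate $\vartheta_k^Td_k\le-\frac34\|\vartheta_k\|^2$;
2. separate estimates of the two coefficients of the direction, leading to the trust region bound $\|d_k\|\le\kappa\|\vartheta_k\|$;
3. the convergence of the series $\sum_k\alpha_k\|\vartheta_k\|^2$;
4. a positive lower bound on $\alpha_k$, derived from the first two steps and the Lipschitz condition.

The last two steps can be replaced by an appeal to Zoutendijk's theorem [14]. This leaves the first two in place and moves the step size estimate into the cited result. The same two bounds on $d_k$ remain in use in recent work, for example as safeguards in Kimiaei and Babaie-Kafaki [7].

There is also an older, qualitative way to study line search methods, which uses continuity in place of a Lipschitz constant. It goes back to Wolfe [13], and its subsequence form appears in the treatment of gradient related directions by Bertsekas [1, Section 1.2]. Sun, Zhao and Wang [12] passed to a limit of the search directions in their analysis of a gradient method. Li, Ni and Zhang [8] proved convergence of a different CG method without a Lipschitz gradient. Closest to our argument, Mannel [11, Theorem 4.11] showed, using only continuity of the gradient, that the cluster points of a globalized L-BFGS method are stationary, and observed that this extends to other descent methods with Wolfe steps.

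We apply this classical limiting argument to TTFRCD and claim no novelty for the argument itself. Our contribution is the observation that the TTFRCD direction is a polynomial in $\vartheta_k$, a rescaled copy of $d_{k-1}$ and a parameter in $[0,1]$. The direction therefore passes to the limit without being estimated. Of the four steps above, only the sign of $\vartheta_k^Td_k$ is kept, and the proof relies on no result from the works just cited. It gives the full conclusion of [3, Theorem 2.6] for every continuously differentiable $f$ with a bounded initial level set.

Section 2 recalls the method and contains the proof. Section 3 gives an example covered by our theorem in which the step sizes tend to zero and the Zoutendijk condition fails.

## 2. Algorithm and Theoretical Results

Fix $\lambda>0$ and $0\le\bar t<1$. The TTFRCD direction of [3] is

$$d_0:=-\vartheta_0,\qquad d_k:=-\vartheta_k+\beta_k^{TTH}d_{k-1}+\gamma_k\vartheta_k,\quad k\ge1, \tag{2.1}$$

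where

$$\beta_k^{TTH}:=\frac{\|\vartheta_k\|^2}{w_k}-\frac{\|\vartheta_k\|^2\,\vartheta_k^Td_{k-1}}{w_k^2},\qquad \gamma_k:=-t_k\frac{\vartheta_k^Td_{k-1}}{w_k}, \tag{2.2}$$

$$w_k:=\max\left\{\lambda\|d_{k-1}\|\|\vartheta_k\|,\ -d_{k-1}^T\vartheta_{k-1},\ \|\vartheta_{k-1}\|^2\right\}, \tag{2.3}$$

$$t_k:=\min\left\{\bar t,\ \max\left\{0,\ \frac{\vartheta_k^T(y_{k-1}-s_{k-1})}{\|\vartheta_k\|^2}\right\}\right\}, \tag{2.4}$$

with $y_{k-1}=\vartheta_k-\vartheta_{k-1}$ and $s_{k-1}=x_k-x_{k-1}$. The method stops if it reaches a stationary point. We therefore assume that $\vartheta_k\ne0$ for all $k$, which also gives $w_k>0$.

Put $v_k:=d_{k-1}/w_k$ for $k\geq1$, and $v_0:=0$, $t_0:=0$. Then (2.1)-(2.2) say that

$$d_k=D(\vartheta_k,v_k,t_k),\qquad D(g,v,t):=-(1+t\,g^Tv)\,g+(1-g^Tv)\,\|g\|^2v, \tag{2.5}$$

and (2.3)-(2.4) give

$$\|v_k\|\le\frac1{\lambda\|\vartheta_k\|},\qquad 0\le t_k\le\bar t. \tag{2.6}$$

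*Remark* 2.1. Nothing about the directions is used below except (2.5) and (2.6). In particular, the results hold for any choice of $t_k\in[0,\bar t]$ and of positive $w_k\ge\lambda\|d_{k-1}\|\|\vartheta_k\|$.

**Lemma 2.2.** *If $g,v\in\mathbb{R}^n$, $g\neq0$ and $t\in[0,1]$, then $g^TD(g,v,t)<0$.*

*Proof.* With $u=g^Tv$, (2.5) gives

$$g^TD(g,v,t)=-q\|g\|^2,\qquad q:=u^2-(1-t)u+1. \tag{2.7}$$

This quadratic in $u$ has discriminant $(1-t)^2-4<0$, so $q>0$. $\square$

This is the algebra underlying [3, Lemma 2.2], of which we need only the sign.

The step sizes are required to satisfy the Wolfe conditions [13],

$$f(x_{k+1})-f(x_k)\le\theta\alpha_k\vartheta_k^Td_k, \tag{2.8}$$

$$\vartheta_{k+1}^Td_k\ge\sigma\vartheta_k^Td_k, \tag{2.9}$$

with $0<\theta<\sigma<1$. We make one further assumption on $f$.

**Assumption 2.3.** *The set $\mathcal H:=\{x: f(x)\le f(x_0)\}$ is bounded.*

**Theorem 2.4.** *Let $f$ be continuously differentiable and let Assumption 2.3 hold. If $\{x_k\}$ is generated by (1.2) and (2.1)-(2.4) with step sizes satisfying (2.8)-(2.9), then*

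$$\lim_{k\to\infty}\|\vartheta_k\|=0. \tag{2.10}$$

*Proof.* By Lemma 2.2 and (2.8), $\{f(x_k)\}$ is decreasing. Hence the iterates stay in the compact set $\mathcal H$, and $\{f(x_k)\}$ converges.

Suppose that (2.10) fails, so that $\|\vartheta_k\|\ge\varepsilon>0$ along a subsequence. By (2.6), the triples $(x_k,v_k,t_k)$ are bounded along it, and we may assume that they converge to some $(x_*,v_*,t_*)$. All limits below are taken along this subsequence. Since $\vartheta$ and $D$ are continuous,

$$\vartheta_k\to\vartheta_*:=\vartheta(x_*)\ne0,\qquad d_k\to d_*:=D(\vartheta_*,v_*,t_*),$$

and $\vartheta_*^Td_*<0$ by Lemma 2.2. Now (2.8) gives

$$0<\alpha_k\le\frac{f(x_k)-f(x_{k+1})}{-\theta\,\vartheta_k^Td_k}\longrightarrow\frac{0}{-\theta\,\vartheta_*^Td_*}=0.$$

Thus $x_{k+1}=x_k+\alpha_kd_k\to x_*$, and so $\vartheta_{k+1}\to\vartheta_*$. Taking the limit in (2.9) yields

$$\vartheta_*^Td_*\ge\sigma\,\vartheta_*^Td_*,$$

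which is impossible because $\vartheta_*^Td_*<0$ and $\sigma<1$. $\square$

Theorem 2.4 contains [3, Theorem 2.6], whose hypotheses are the same with the Lipschitz condition added.

The limiting argument gives no rate, whereas the estimates in [3] also imply $\sum_k\|\vartheta_k\|^2<\infty$. The next result, which is not needed for Theorem 2.4, recovers this by-product from (2.5) when the gradient is Lipschitz continuous. It uses the projection of the previous direction orthogonally to the gradient, as in Cheng [2], followed by Zoutendijk's computation [14].

**Proposition 2.5.** *In addition to the hypotheses of Theorem 2.4, suppose that $\vartheta$ is Lipschitz continuous on $\mathcal H$ with constant $L>0$. Then*

$$\sum_{k=0}^\infty\|\vartheta_k\|^2\le\frac{LM}{\theta(1-\sigma)}\Big(f(x_0)-\min_{\mathcal H}f\Big),\qquad M:=1+\frac1{\lambda^2(1-\bar t^{\,2})}.$$

*Proof.* Fix $k$, and let $u$ and $q$ be as in (2.7) for $(g,v,t)=(\vartheta_k,v_k,t_k)$. The component of $\|\vartheta_k\|^2v_k$ orthogonal to $\vartheta_k$ is $p:=\|\vartheta_k\|^2v_k-u\vartheta_k$, so $\|p\|\le\|\vartheta_k\|/\lambda$ by (2.6). By (2.5), $d_k=-q\vartheta_k+(1-u)p$. Moreover,

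$$2q=(1-u)^2+(u+t_k)^2+(1-t_k^2)\ge2|1-u|\sqrt{1-\bar t^{\,2}}.$$

Therefore $\|d_k\|^2=q^2\|\vartheta_k\|^2+(1-u)^2\|p\|^2\le Mq^2\|\vartheta_k\|^2$.

Since $x_k,x_{k+1}\in\mathcal H$, (2.9) gives

$$L\alpha_k\|d_k\|^2\ge(\vartheta_{k+1}-\vartheta_k)^Td_k\ge(1-\sigma)q\|\vartheta_k\|^2.$$

Hence $\alpha_kq\ge(1-\sigma)/(LM)$, and by (2.8),

$$f(x_k)-f(x_{k+1})\ge\theta\alpha_kq\|\vartheta_k\|^2\ge\frac{\theta(1-\sigma)}{LM}\|\vartheta_k\|^2.$$

Summing over $k$ completes the proof. $\square$

## 3. An Example

We show that the lower bound on $\alpha_k$ used in [3] and the Zoutendijk condition can both fail under the hypotheses of Theorem 2.4. A proof of that theorem therefore cannot pass through either of them.

Let $n=1$, $x_0=1$ and $\theta\le1/5$; the experiments in [3] use $\theta=0.008$. Define

$$f(x)=\int_0^{|x|}\varphi(s)\,ds,\qquad \varphi(s)=\begin{cases}0,& s=0,\\ (1-\log_2s)^{-1/2},&0<s\le1,\\ 1,&s>1.\end{cases}$$

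The function $\varphi$ is continuous and nondecreasing, so $f$ is continuously differentiable and $\mathcal H=[-1,1]$. We claim that $x_k=(-1/2)^k$ is an admissible run of the method.

At this point $x_k$, the gradient has the sign of $x_k$ and $|\vartheta_k|=(k+1)^{-1/2}$. By Lemma 2.2, $d_k$ has the opposite sign, so the step size $\alpha_k=3|x_k|/(2|d_k|)$ produces $x_{k+1}=-x_k/2$. Condition (2.9) holds because its left side is positive and its right side is negative. Condition (2.8) holds because

$$f(x_k)-f(x_{k+1})\ge\frac{|x_k|}{2\sqrt{k+2}}\ge\frac{|x_k||\vartheta_k|}{2\sqrt2}\ge\frac{3\theta}{2}|x_k||\vartheta_k|=-\theta\alpha_k\vartheta_kd_k.$$

This proves the claim, and $\vartheta_k\to0$ as Theorem 2.4 requires.

The quadratic in (2.7) has minimum $1-(1-t)^2/4\ge3/4$, so $|d_k|\ge\frac34|\vartheta_k|$. Consequently,

$$\alpha_k\le2^{1-k}\sqrt{k+1}\to0,\qquad \sum_{k=0}^\infty\frac{(\vartheta_kd_k)^2}{|d_k|^2}=\sum_{k=0}^\infty\frac1{k+1}=\infty.$$

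The second relation also shows that Proposition 2.5 cannot be extended to all continuously differentiable objectives with a bounded level set.

## 4. Conclusions

The global convergence of TTFRCD under the Wolfe line search follows from the sign of one quadratic and one convergent subsequence. The argument needs only a continuously differentiable objective with a bounded initial level set. Lipschitz continuity of the gradient is used only for the additional conclusion that the squared gradient norms are summable.
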